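# Packing and Covering over Integers with Robustness in All Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goetzmann, Stiller and Telha reduce integer programs with budgeted uncertainty in a constant number of constraints to deterministic ones. We ask what can be guaranteed when every constraint is uncertain, and answer this for packing and covering programs with general integer variables. Let each variable occur in at most $k$ constraints. Without uncertainty, the two classes can be approximated within $O(k)$ and $(1+o(1))\ln k$, respectively.

For covering, robustness is essentially free. If no coefficient can become negative, we obtain the ratio $\ln k+2\ln\ln k+O(1)$ for arbitrary budgets, upper bounds on the variables, and uncertain costs.

For packing, robustness has a price, governed by a bound $\beta\ge2$ on the ratio of a deviation to its nominal coefficient. With certain profits we obtain the ratios $O(k^2(\log\beta)^{k-1})$ and $O(k\sqrt\beta)$. Each is nearly optimal in its own range, even if only one coefficient per constraint may deviate. For fixed $k\ge2$, $\varepsilon>0$ and large $\beta$, the ratio $(\log\beta)^{k-1-\varepsilon}$ is NP-hard to achieve. For $\beta\ge25$ and $k$ at least a large constant times $\log^2\beta$, the ratio $k\sqrt\beta$ is optimal up to a factor $O(\log^3(k\beta))$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

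## 1 Introduction

In the model of Bertsimas and Sim [5,6], each coefficient of a constraint has a nominal value and a possible deviation. A solution must remain feasible whenever at most $\Gamma$ of these coefficients deviate.

Goetzmann, Stiller and Telha [14] handle such a constraint over general integer variables by enumerating one dual variable. Each further uncertain constraint multiplies the number of subproblems, so they allow only constantly many. They regard this restriction as mild, because the probabilistic justification of the model concerns few constraints.

Yet uncertainty is seldom confined to a few rows. Suppose we order from suppliers to meet the demands of many regions. In every region some suppliers may deliver too little. Or suppose we accept jobs that occupy several machines. On every machine some jobs may overrun. The model remains meaningful in such cases. For independent symmetric deviations, a row with $n$ uncertain coefficients fails with probability at most $\exp(-\Gamma^2/2n)$ [6]. Protecting $m$ rows at once therefore requires budgets that grow only like $\sqrt{\log m}$.

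The two examples are a covering and a packing program. We ask whether the approximation guarantees for these classes survive when all constraints are made robust. The two answers turn out to be very different.

**Our Contribution:** Let $k$ bound the number of constraints in which a variable occurs, and let every deviation be at most $\beta$ times its nominal coefficient. Our algorithms are deterministic. They run in polynomial time for arbitrary budgets and binary-encoded data, and they satisfy all constraints exactly.

- Robust covering programs with $\beta\le1$ can be approximated within $\ln k+2\ln\ln k+O(1)$, even with uncertain costs (Theorem 2). The leading term is optimal already for Set Cover.
- Robust packing programs with certain profits and $\beta\ge2$ can be approximated within $O(k^2(\log\beta)^{k-1})$ and within $O(k\sqrt\beta)$ (Theorem 5).
- For fixed $k\ge2$ and growing $\beta$, the exponent $k-1$ is optimal unless $\mathrm P=\mathrm{NP}$ (Theorem 9). In particular, if $\beta$ is unrestricted, two constraints per variable already rule out every constant ratio.
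- For $\beta\ge25$ and $k\ge C\log^2\beta$, with $C$ an absolute constant, the ratio $k\sqrt\beta$ is optimal up to a factor $O(\log^3(k\beta))$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 10).

The difference lies in the dual variable that is enumerated in [14]. For a covering constraint, one value of it serves all solutions above a given base point, up to a factor 2 in the remaining demand. For a packing constraint, about $\log\beta$ values can be mutually incompatible. The constraint then acts as a variable over an alphabet of about that size, and the program can express an arbitrary constraint satisfaction problem.

We do not determine the best packing ratio when $k$ grows with $\beta$ but stays below $\log^2\beta$.

**Related Work:** For deterministic covering programs with upper bounds, Kolliopoulos and Young [17] obtain the ratio $O(\log k)$ from the knapsack cover inequalities of Carr et al. [9]. Chekuri and Quanrud [10] achieve $\ln k+\ln\ln k+O(1)$ by randomized rounding with alteration, and we follow their scheme. Trevisan [21] shows that $\ln k-O(\ln\ln k)$ is NP-hard to achieve. For deterministic packing programs, Bansal et al. [3] give $O(k)$-approximations, and Brubach et al. [8] reach $2k+o(k)$.

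These results give only weak bounds for robust programs. Writing one covering row per scenario yields $O(\log k+\Gamma\log n)$, with a program of polynomial size only for constant $\Gamma$. Protecting a packing row against all deviations at once yields $O(k\beta)$. The greedy algorithm of [18] handles general monotone covering constraints, but its ratio is the number of variables per row. We know of no earlier covering ratio that depends on $k$ alone, and of no earlier lower bound for packing in terms of $\beta$.

The robust covering models of [15,19] have uncertain demands rather than uncertain coefficients. Aleman Espinosa, Ibrahimpur and Swamy [1] study packing under bounds on a norm of the selected weights, including the sum of the $\Gamma$ largest. Our rows combine such a term with a linear term whose coefficients are unrelated to it, and our lower bounds depend on this. For $\Gamma=1$ such a row describes a bin with *fragile objects* [4], a connection noted in work on robust bin packing [7].

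**Structure of the paper.** Section 2 treats covering programs. Section 3 gives the algorithms for packing programs, and Section 3.1 the reduction behind the lower bounds. The appendix completes the proofs of the lower bounds.

## 2 Uncertainty in Covering Constraints

We write $[n]=\{1,\dots,n\}$, $\mathbb N=\{0,1,\dots\}$, $t^+=\max\{t,0\}$ and $\log=\log_2$. The componentwise product of two vectors is $b\circ x$. For $v\ge0$ and an integer $\Gamma\ge1$, let $\operatorname{top}_\Gamma(v)$ be the largest sum of at most $\Gamma$ entries of $v$. As in [5,14] we use

$$\operatorname{top}_\Gamma(v)=\min_{\xi\ge0}\Big\{\Gamma\xi+\sum_j(v_j-\xi)^+\Big\}.\tag{2.1}$$

The minimum is attained at the $\Gamma$-th largest entry of $v$, or at $0$ if $v$ has fewer entries.

An instance has nominal rows $a_i\in\mathbb N^n$, deviations $b_i\in\mathbb N^n$, right-hand sides $r_i\in\mathbb N$ and budgets $\Gamma_i\in[n]$, for $i\in[m]$. It also has vectors $c,u\in\mathbb N^n$. We set $I_j=\{i:a_{ij}+b_{ij}>0\}$ and call the instance *$k$-sparse* if $|I_j|\le k$ for all $j$. A certain row has $b_i=0$.

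**Definition 1 (Robust Covering Problem).** *Suppose $b_i\le a_i$ for all $i$, and let $d\in\mathbb N^n$ and $\Gamma_0\in[n]$. The problem is*

$$\min\Big\{c^{\mathrm T}x+\operatorname{top}_{\Gamma_0}(d\circ x)\;:\;a_i^{\mathrm T}x-\operatorname{top}_{\Gamma_i}(b_i\circ x)\ge r_i\ \ \forall i\in[m],\ \ x\le u,\ x\in\mathbb N^n\Big\}.$$

**Theorem 2.** *For $k\ge3$, the $k$-sparse Robust Covering Problem has a deterministic polynomial time $(\ln k+2\ln\ln k+O(1))$-approximation algorithm.*

*Remark.* The condition $b_i\le a_i$ cannot be relaxed to $b_i\le(1+\varepsilon)a_i$ for any $\varepsilon>0$. With $\Gamma_i=n$ one could then write arbitrary coefficients, and in particular the rows $2y-x_v-x_w\ge1$ and $\sum_vx_v\ge K$ over binary variables. Feasibility would encode Independent Set.

The proof rests on a robust version of the knapsack cover inequalities. Consider one row and drop its index. Put

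$$g_j(v,\xi)=(a_j-b_j)v+\min\{b_jv,\xi\}.$$

By (2.1), a vector $x$ satisfies the row if and only if

$$\sum_jg_j(x_j,\xi)\ge r+\Gamma\xi\quad\text{for some }\xi\ge0.\tag{2.2}$$

Since $g_j$ is non-decreasing in $v$, increasing $x$ preserves feasibility.

**Lemma 3.** *Given $z\in\mathbb N^n$ that violates the row, one can construct in polynomial time functions $h_j:\mathbb N\to[0,1]$, with $h_j(v)=0$ for $v\le z_j$, such that for all $x\in\mathbb N^n$:*

1. *If $x$ satisfies the row, then $\sum_jh_j(x_j)\ge1$.*
2. *If $x\ge z$ and $\sum_jh_j(x_j)\ge2$, then $x$ satisfies the row.*

*Proof.* Consider the deficit

$$\delta(\xi)=r+\Gamma\xi-\sum_jg_j(z_j,\xi).$$

It is convex, piecewise linear and unbounded. Its minimum $\delta_0$ is positive because $z$ violates the row. Let $\xi_0$ be a minimizer, and compute $\xi_1>\xi_0$ with $\delta(\xi_1)=2\delta_0$. For $v>z_j$ set

$$h_j(v)=\min\Big\{1,\ \frac{g_j(v,\xi_1)-g_j(z_j,\xi_1)}{\delta_0}\Big\}.$$

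For $x\ge z$ let $G(\xi)=\sum_j\big(g_j(x_j,\xi)-g_j(z_j,\xi)\big)$. Each term is non-negative and non-decreasing in $\xi$.

Under the assumption of (2) we have $G(\xi_1)\ge2\delta_0=\delta(\xi_1)$. This is (2.2) for $\xi=\xi_1$.

For (1), we may replace $x$ by the componentwise maximum of $x$ and $z$. It suffices to show $G(\xi_1)\ge\delta_0$, since then either some $h_j(x_j)$ equals 1 or $\sum_jh_j(x_j)=G(\xi_1)/\delta_0$. The function

$$G(\xi)-\delta(\xi)=\sum_jg_j(x_j,\xi)-r-\Gamma\xi$$

is concave. It attains its maximum at some $\xi^*$, and by (2.2) this maximum is non-negative. If $\xi^*\le\xi_1$, then

$$G(\xi_1)\ge G(\xi^*)\ge\delta(\xi^*)\ge\delta_0.$$

If $\xi^*>\xi_1$, then $G-\delta$ is non-decreasing on $[\xi_0,\xi_1]$. Hence $G(\xi_1)-2\delta_0\ge G(\xi_0)-\delta_0\ge-\delta_0$. □

For $b=0$ and binary variables, statement (1) is the knapsack cover inequality of [9]. What matters below is that $\xi_1$ depends on $z$ only, and not on the unknown solution $x$.

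*Proof of Theorem 2.* We assume that $u$ is feasible, as otherwise no vector is. Let $\alpha=\lceil\ln k+2\ln\ln k\rceil+3$.

*Separable costs.* Restrict $x_j$ to the set $V_j$ consisting of $0$, $u_j$ and the numbers $\lfloor(1+1/\alpha)^t\rfloor\le u_j$ with $t\in\mathbb N$. This set has polynomial size. Rounding an optimal solution up to these sets keeps it feasible and raises its cost by a factor of at most $1+1/\alpha$.

As in [14], we enumerate the dual variable of the objective. It suffices to try all $\vartheta\in\{d_jv:j\in[n],v\in V_j\}$. For fixed $\vartheta$ put

$$\tilde c_j(v)=c_jv+(d_jv-\vartheta)^+,\qquad\tilde c(x)=\sum_j\tilde c_j(x_j).$$

By (2.1), the robust cost of $x$ is at most $\Gamma_0\vartheta+\tilde c(x)$. Equality holds for the rounded optimum and one of the values tried. It therefore suffices to approximate the minimum $\mathrm{OPT}$ of $\tilde c$ over the feasible points of $V=\prod_jV_j$ within $\alpha+O(1)$.

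*Single rows.* For each $i$ we compute a point $x^i\in V$ that satisfies row $i$ and costs at most twice as much as the cheapest such point. To do so, guess for the cheapest point the value $\xi\in\{b_{ij}v:j\in[n],v\in V_j\}$ in (2.2) and the largest term $M$ of its cost. Discard all values that cost more than $M$. If $M=0$, take the largest remaining values. Otherwise round the costs up to multiples of $M/n$. A dynamic program then maximizes the left side of (2.2) for each of the $O(n^2)$ possible total costs. The rounding error is at most $M$, which gives the factor 2.

*The relaxation.* We use variables $p_{jv}\ge0$ for $v\in V_j$, with $\sum_vp_{jv}=1$ for each $j$. Write $\tilde c_j(p)=\sum_v\tilde c_j(v)p_{jv}$ and $\tilde c(p)=\sum_j\tilde c_j(p)$. We impose

$$\sum_{j:\,i\in I_j}\tilde c_j(p)\ge\tfrac12\tilde c(x^i)\qquad\forall\,i,\tag{2.3}$$

$$\sum_j\sum_{v\in V_j}h^{i,z}_j(v)\,p_{jv}\ge1\qquad\forall\,i,\ \forall\,z\in V\text{ violating row }i,\tag{2.4}$$

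where the functions $h^{i,z}_j$ come from Lemma 3. Every feasible point of $V$ yields a 0-1 solution of this system with the same cost.

Given $p$, let $z_j(p)$ be the largest $v\in V_j$ with $\sum_{v'\ge v}p_{jv'}\ge1/\alpha$. As in [9,17], we need (2.4) only for $z=z(p)$. For an integer $T$, run the ellipsoid method on the system together with $\tilde c(p)\le T$. At each query point, test the explicit constraints and then (2.4) for $z(p)$, and stop if all tests are passed. If the run ends without such a point, the system is infeasible and $\mathrm{OPT}>T$. Binary search on $T$ thus gives a point $p$ that passes the tests and has $\tilde c(p)\le\mathrm{OPT}$.

*Rounding.* Let $z=z(p)$. Independently for each $j$, let $X_j=v$ with probability $\alpha p_{jv}$ for $v>z_j$, and let $X_j=z_j$ otherwise. By the choice of $z_j$, the former probabilities sum to less than 1, and the remaining probability is at most $\alpha p_{jz_j}$. Hence $\mathbb E\,\tilde c(X)\le\alpha\,\tilde c(p)$.

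Return the componentwise maximum of $X$ and of the points $x^i$ for all rows $i$ violated by $X$. This vector is feasible. Put $\sigma=2/\alpha<1$. We claim that its cost is at most

$$\Phi(X)=\tilde c(X)+\sum_{i\text{ violated by }z}\tilde c(x^i)\;\sigma^{-2}\prod_j\Big(1-(1-\sigma)\,h^{i,z}_j(X_j)\Big).$$

Indeed, a row violated by $X$ is violated by $z$, and by Lemma 3 it has $\sum_jh_j^{i,z}(X_j)<2$. Since $1-(1-\sigma)h\ge\sigma^h$ for $h\in[0,1]$, the factor multiplying $\tilde c(x^i)$ then exceeds 1.

By (2.4) we have $\sum_j\mathbb E\,h^{i,z}_j(X_j)\ge\alpha$. So each product has expectation at most $e^{-(1-\sigma)\alpha}=e^{2-\alpha}$. By (2.3) and sparsity, $\sum_i\tilde c(x^i)\le2k\,\tilde c(p)$. Therefore

$$\mathbb E\,\Phi(X)\le\Big(\alpha+\tfrac12k\alpha^2e^{2-\alpha}\Big)\tilde c(p)\le(\alpha+O(1))\,\mathrm{OPT}.$$

Conditional expectations of $\Phi$ can be computed exactly. Fixing the $X_j$ one at a time makes the algorithm deterministic. □

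## 3 Uncertainty in Packing Constraints

**Definition 4 (Robust Packing Problem).** *The problem is*

$$\max\Big\{c^{\mathrm T}x\;:\;a_i^{\mathrm T}x+\operatorname{top}_{\Gamma_i}(b_i\circ x)\le r_i\ \ \forall i\in[m],\ \ x\le u,\ x\in\mathbb N^n\Big\}.$$

*An instance is $\beta$-bounded if $b_{ij}\le\beta a_{ij}$ for all $i$ and $j$.*

**Theorem 5.** *For $k\ge2$ and $\beta\ge2$, the $k$-sparse, $\beta$-bounded Robust Packing Problem has deterministic polynomial time approximation algorithms with ratios*

$$O\big(k\sqrt\beta\big)\qquad\text{and}\qquad O\big(k^2(\log\beta)^{k-1}\big).$$

*The implied constants are absolute, and $k$ and $\beta$ may be part of the input.*

We first replace a robust row by a choice among $L$ linear rows. We identify binary vectors with sets of *items* and write $w(S)=\sum_{j\in S}w_j$.

**Lemma 6.** *Consider one robust packing row over binary variables, scaled to $r=1$, in which every item has $a_j>0$, $b_j\le\beta a_j$ and $a_j+b_j\le1$. Let $L\ge1$ and $\tau\ge2$ be integers with $\tau^{L+1}\ge\beta$. One can compute weight vectors $w^1,\dots,w^L$ with entries in $(0,1]$ such that for every set $S$ of items:*

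1. *If $w^l(S)\le1$ for some $l$, then $S$ satisfies the row.*
2. *If $S$ satisfies the row, then $w^l(S)\le3\tau$ for some $l$.*

*Proof.* For $l\in[L]$ set $s_l=\tau^{-l}$, $\xi_l=(1-s_l)/\Gamma$ and

$$w^l_j=\min\Big\{1,\ \frac{a_j+(b_j-\xi_l)^+}{s_l}\Big\}.$$

Suppose $w^l(S)\le1$. If $S$ contains an item of weight 1, then $S$ is a singleton and hence feasible. Otherwise

$$\Gamma\xi_l+\sum_{j\in S}\big(a_j+(b_j-\xi_l)^+\big)\le(1-s_l)+s_l=1,$$

and $S$ is feasible by (2.1).

Conversely, let $S$ be feasible. By (2.1) there is $\xi\ge0$ with

$$\sum_{j\in S}\big(a_j+(b_j-\xi)^+\big)\le s:=1-\Gamma\xi.$$

If $s\ge s_L$, take the smallest $l\in[L]$ with $s_l\le s$. Then $s\le\tau s_l$ and $\xi_l\ge\xi$, so $w^l(S)\le\tau$.

If $s<s_L$, then $0<\xi-\xi_L\le s_L/\Gamma$. Replacing $\xi$ by $\xi_L$ affects only items with $b_j>\xi_L\ge1/(2\Gamma)$. Since $b(S)\le\beta a(S)\le\beta s_L$, the set $S$ has at most $2\Gamma\beta s_L$ such items. Each of their terms grows by at most $s_L/\Gamma$. Hence

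$$w^L(S)\le1+2\beta s_L\le1+2\tau\le3\tau.\qquad\square$$

The linear rows are rounded by the following result of Bansal et al. [3]. We include a proof in deterministic form.

**Lemma 7.** *Let $w_{ij}\in[0,1]$, where each item $j$ has positive weight in at most $k$ rows, and let $c\ge0$. Given $x\in[0,1]^n$ with $\sum_jw_{ij}x_j\le1$ for all $i$, one can find in polynomial time a set $S$ with $w_i(S)\le1$ for all $i$ and $c(S)\ge c^{\mathrm T}x/(8k)$.*

*Proof.* Put each item $j$ into $Q$ independently with probability $x_j/(4k)$. Keep $j\in Q$ if $w_i(Q\setminus\{j\})\le\frac12$ for every $i$ with $w_{ij}>0$.

If two items $j,j'$ of positive weight in row $i$ are kept, then $w_i(Q)\le w_i(Q\setminus\{j\})+w_i(Q\setminus\{j'\})\le1$. If at most one is kept, the row holds trivially. The profit of the kept items is at least

$$\sum_{j\in Q}c_j\Big(1-2\sum_{i:\,w_{ij}>0}w_i(Q\setminus\{j\})\Big).$$

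This is a quadratic polynomial in the indicator vector of $Q$, with expectation at least $c^{\mathrm T}x/(8k)$. The method of conditional expectations finds a suitable $Q$. □

*Proof of Theorem 5.* We may take $\beta$ to be the smallest valid bound that is at least 2. Let $L=1$ for the first ratio and $L=\lfloor\log\beta\rfloor$ for the second. Set $\tau=\lceil\beta^{1/(L+1)}\rceil$. Thus $\tau=\lceil\sqrt\beta\rceil$ in the first case and $\tau=2$ in the second.

Decrease each $u_j$ to the largest value with $(a_{ij}+b_{ij})u_j\le r_i$ for all $i$. This excludes no feasible solution. Fix variables with $u_j=0$ or $I_j=\emptyset$ at $u_j$, delete empty rows, and scale the others to $r_i=1$. If $L^{k-1}>n$, set only the variable with the largest $c_ju_j$ to its upper bound. This is an $n$-approximation and suffices. So assume $L^{k-1}\le n$.

*Binary variables.* For each variable $j$ and each $v\in\{1,2,4,\dots\}$ with $v\le u_j$, create an item with coefficients $va_{ij}$, deviations $vb_{ij}$ and profit $vc_j$. The new instance is again $k$-sparse and $\beta$-bounded.

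Rounding the positive entries of a feasible $x$ down to powers of two gives a feasible item set with at least half the profit. Conversely, from a feasible item set keep only the largest item of each variable. This gives a feasible $x$, again with at least half the profit. At the loss of a factor 4 we may thus assume binary variables.

*The relaxation.* Let $w_i^l$ be the vectors of Lemma 6 for row $i$, extended by zero to items outside the row. We call $l$ a *label* of the row. Introduce variables $y_{il}\ge0$ for $l\in[L]$, and $p_{j\lambda}\ge0$ for $\lambda\in[L]^{I_j}$. Solve

$$\begin{aligned}\max\ &\sum_{j,\lambda}c_j\,p_{j\lambda}\\ \text{s.t. }&\sum_ly_{il}=1&&\forall\,i,\\ &p_{j\lambda}\le y_{i\lambda_i}&&\forall\,j,\lambda,\ \forall\,i\in I_j,\\ &\sum_{j:\,i\in I_j}\ \sum_{\lambda:\,\lambda_i=l}w^l_{ij}\,p_{j\lambda}\le3\tau\,y_{il}&&\forall\,i,l.\end{aligned}\tag{3.1}$$

This program has polynomial size because $L^k\le nL$. Its value $Z$ is at least the binary optimum: label each row as in Lemma 6(2) for an optimal set, and take the corresponding 0-1 solution.

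*Choosing labels.* For a labeling $\ell\in[L]^m$ and an item $j$, let $\lambda$ be the restriction of $\ell$ to $I_j$ and put

$$x_j(\ell)=\frac{p_{j\lambda}}{3\tau\,\max_{i\in I_j}y_{i\lambda_i}}\in[0,1],$$

where $0/0=0$. For every labeling and every row $i$ we have

$$\sum_jw^{\ell_i}_{ij}\,x_j(\ell)\le1.\tag{3.2}$$

If $y_{i\ell_i}=0$, all terms vanish. Otherwise, bound the maximum in the denominator from below by $y_{i\ell_i}$ and use the last constraint of (3.1).

Now draw the labels independently, with

$$\Pr[\ell_i=l]=\frac{y_{il}}{k}+\Big(1-\frac1k\Big)\frac1L.$$

To bound the probability that $\ell$ restricts to a given $\lambda\in[L]^{I_j}$, use the first summand for the row with the largest $y_{i\lambda_i}$ and the second for the other rows. The probability is then at least $\max_{i\in I_j}y_{i\lambda_i}/\kappa$, where $\kappa=ekL^{k-1}$. For $L=1$ this holds with $\kappa=1$. Hence

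$$\mathbb E\,c^{\mathrm T}x(\ell)\ge\frac{Z}{3\tau\kappa}.$$

Each $x_j(\ell)$ depends on at most $k$ labels, which take at most $nL$ joint values. So conditional expectations yield in polynomial time a labeling that attains this bound.

By (3.2) we can apply Lemma 7 to $x(\ell)$. The resulting set satisfies all robust rows by Lemma 6(1). The overall ratio is $4\cdot3\tau\kappa\cdot8k$, which gives the two claimed bounds. □

### 3.1 Lower Bounds from Constraint Satisfaction

Choosing a label for each row may look like an artifact of our algorithm. We now show that it is inherent in the problem.

A *constraint satisfaction problem* (CSP) has variables over an alphabet $[R]$ and a multiset of constraints. Each constraint is given by a non-empty tuple of distinct variables and the list of its satisfying assignments. The *arity* is the largest number of variables in a constraint. The *degree* is the largest number of constraints containing one variable. The *value* is the largest fraction of constraints that one labeling satisfies.

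**Lemma 8.** *From a CSP with alphabet $[R]$, arity at most $k$ and degree at most $D$, one can construct a $k$-sparse, $(D+1)^R$-bounded Robust Packing instance whose optimum is the maximum number of simultaneously satisfiable constraints. It has binary variables, unit profits and $\Gamma_i=1$ for all $i$. The construction takes time polynomial in $R$ and the size of the CSP.*

*Proof.* As in [13], create an item for each pair of a constraint and one of its satisfying assignments. Create a row for each CSP variable $v$, with right-hand side $r=(D+1)^R$. An item that assigns the label $l$ to $v$ has, in this row,

$$a=(D+1)^{l-1},\qquad b=r-D(D+1)^{l-1}.$$

Items that do not involve $v$ have zero entries. Clearly $0\le b\le ra$.

Let $S$ be a non-empty set of items involving $v$, and let $l$ be the smallest label they assign to $v$. The largest deviation in $S$ belongs to this label, so the row reads

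$$a(S)\le D(D+1)^{l-1}.$$

One item with a larger label has nominal size at least $(D+1)^l$ and violates this inequality. Thus the row holds if and only if all items of $S$ assign the same label to $v$ and $|S|\le D$.

The items of a feasible set are therefore consistent with one labeling. They belong to distinct constraints, all of which this labeling satisfies. Conversely, a labeling selects one item for each constraint it satisfies. This set is feasible because the degree is at most $D$. □

Since $\beta$ depends on the degree, we need hard CSPs whose degree is small compared with their gap. The appendix constructs these and proves the following two theorems. Both hold for binary variables, unit profits and $\Gamma_i=1$.

**Theorem 9.** *For all $k\ge2$ and $\varepsilon>0$ there is $\beta_0$ such that for every fixed $\beta\ge\beta_0$ it is NP-hard to approximate the $k$-sparse, $\beta$-bounded Robust Packing Problem within $(\log\beta)^{k-1-\varepsilon}$.*

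**Theorem 10.** *There is an absolute constant $C$ with the following property. For all fixed $\beta\ge25$ and $k\ge C\log^2\beta$, no polynomial time algorithm approximates the $k$-sparse, $\beta$-bounded Robust Packing Problem within*

$$\frac{k\sqrt\beta}{C\log^3(k\beta)},$$

*unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Remark.* For $k=2$, the best ratio is $(\log\beta)^{1-o(1)}$ by Theorems 5 and 9, unless $\mathrm P=\mathrm{NP}$. Without uncertainty it is constant. So the approximation-preserving reduction that [5] provides for uncertain costs has no polynomial time analogue for many uncertain packing constraints, even over binary variables.

## Appendix

### Hardness for Fixed Sparsity

We use the following theorem of Minzer and Zheng [20, Theorem 1.4]. For all $k\ge2$ and $\varepsilon'>0$, and all sufficiently large $R$, it is NP-hard to distinguish CSPs of arity $k$ over $[R]$ with value at least $\frac12$ from those with value at most $R^{-(1-\varepsilon')(k-1)}$.

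We bound the degree with expanders, a standard technique (cf. [12]).

**Lemma 11.** *Fix $k$, $R$ and $\eta\in(0,\frac12]$. A CSP $\Psi$ of arity $k$ over $[R]$ can be transformed in polynomial time into a CSP $\Psi'$ with the same arity and alphabet, with degree $\eta^{-O(k)}$, and with*

$$\operatorname{val}(\Psi)\le\operatorname{val}(\Psi')\le\operatorname{val}(\Psi)+k\eta\sqrt R.$$

*Proof.* For some $\Delta=\eta^{-O(1)}$, one can construct on any number of vertices a $\Delta$-regular multigraph whose non-trivial normalized eigenvalues have absolute value at most $\eta$. To obtain it, take a constant-degree expander as in [11], add loops, and take a power.

By adding dummy variables we may assume that each constraint has exactly $k$ variables. Let $O_v$ be the set of constraints containing $v$, and let $G_v$ be such a graph on $O_v$. Replace $v$ by copies $(v,e)$ for $e\in O_v$. Replace each constraint $e$ on $(v_1,\dots,v_k)$ by $\Delta^k$ constraints with the same satisfying assignments. They act on $((v_1,e_1),\dots,(v_k,e_k))$, where each $e_h$ runs through the neighbors of $e$ in $G_{v_h}$, with multiplicity. The degree is $\Delta^k$. Giving all copies the label of their original shows the first inequality.

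Now fix a labeling of the copies. Let $\mu_v$ be the distribution of the label of a uniformly random copy of $v$. Let $\mu_{v,e}$ be that of the label of $(v,e')$, for a random neighbor $e'$ of $e$ in $G_v$. Apply the eigenvalue bound to the indicator vector of each label and sum over the labels. This gives

$$\sum_{e\in O_v}\|\mu_{v,e}-\mu_v\|_2^2\le\eta^2|O_v|.$$

By Cauchy–Schwarz, $\sum_{e\in O_v}\|\mu_{v,e}-\mu_v\|_1\le\eta\sqrt R\,|O_v|$.

The fraction of satisfied constraints of $\Psi'$ is the average over $e$ of the probability that independent labels drawn from the $\mu_{v,e}$ satisfy $e$. Replacing each $\mu_{v,e}$ by $\mu_v$ changes this average by at most $k\eta\sqrt R$. After the replacement, it is the expected fraction of constraints that a random labeling of $\Psi$ satisfies, and so it is at most $\operatorname{val}(\Psi)$. □

**Theorem 9 (revisited).** *For fixed $k\ge2$, $\varepsilon>0$ and sufficiently large $\beta$, the ratio $(\log\beta)^{k-1-\varepsilon}$ is NP-hard to achieve.*

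*Proof.* We may assume $\varepsilon<1$. Let $\varepsilon'=\varepsilon/(2k)$ and $s=R^{-(1-\varepsilon')(k-1)}$. Apply Lemma 11 with $\eta=s/(k\sqrt R)$ to the CSPs of [20]. It is then NP-hard to distinguish value at least $\frac12$ from value at most $2s$. The degree $D$ satisfies $D+1\le R^{C_k}$ for a constant $C_k\ge1$ that depends only on $k$.

Given a large $\beta$, choose

$$R=\Big\lfloor\frac{\log\beta}{C_k\log\log\beta}\Big\rfloor.$$

Then $(D+1)^R\le R^{C_kR}\le\beta$, so Lemma 8 produces $k$-sparse, $\beta$-bounded instances. Their gap is at least

$$\frac1{4s}\ge\frac14R^{\,k-1-\varepsilon/2},$$

which exceeds $(\log\beta)^{k-1-\varepsilon}$ for large $\beta$. □

### Hardness for Large Sparsity

Here the alphabet is binary, and the larger arity is used to enforce consistency through several partitions at once. This follows the use of dispersers in [16,21].

**Lemma 12.** *Let $D\ge4$ and $t\ge1$ be integers, let $H=\lceil24\ln(tD)\rceil$, and suppose $t\ge16H$. Let $N$ be a positive multiple of $6t^2D$, and put $\mu=HN/(tD)$. Draw $t$ independent, uniformly random partitions of an $N$-element set into blocks of size $D$. With probability at least $1-e^{-\mu}$, any two disjoint sets of size $\mu$ meet a common block of some partition.*

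*Proof.* Put $\gamma=\mu D/N=H/t\le1/16$, and note that $\gamma\mu\ge6$. Fix disjoint sets $A$ and $B$ of size $\mu$. Generate one partition by placing the elements one at a time into random free slots, first those of $A$ and then those of $B$.

An element of $A$ lands in a block already used with conditional probability at most $\mu(D-1)/(N-\mu)\le\gamma$. So the probability that $A$ meets fewer than $\mu/2$ blocks is at most $2^\mu\gamma^{\mu/2}\le2^{-\mu}$.

Otherwise the blocks meeting $A$ have at least $\mu D/2-\mu\ge\gamma N/4$ free slots. Then $B$ avoids these slots with probability at most $e^{-\gamma\mu/4}$. In total, no block meets both sets with probability at most

$$2^{-\mu}+e^{-\gamma\mu/4}\le2e^{-\gamma\mu/4}\le e^{-\gamma\mu/8}.$$

This happens in all $t$ partitions with probability at most $e^{-H\mu/8}\le(tD)^{-3\mu}$. There are at most $(eN/\mu)^{2\mu}\le(tD)^{2\mu}$ pairs $A,B$. The union bound gives a failure probability of at most $(tD)^{-\mu}\le e^{-\mu}$. □

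**Theorem 10 (revisited).** *For fixed $\beta\ge25$ and $k\ge C\log^2\beta$, the ratio $k\sqrt\beta/(C\log^3(k\beta))$ cannot be achieved in polynomial time unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof.* Let $\Lambda=\log(k\beta)$. By the PCP theorem [2], there is $\varepsilon_0>0$ such that it is NP-hard to distinguish satisfiable 3-CNF formulas from those of value at most $1-\varepsilon_0$. Form the conjunctions of all sequences of $\lceil\varepsilon_0^{-1}\ln(k\beta)\rceil$ clauses. This gives a CSP $\Psi$ over a binary alphabet, of arity at most $q=O(\Lambda)$, whose value is either 1 or at most $1/(k\beta)$.

Set

$$D=\lfloor\sqrt\beta\rfloor-1\ge4,\qquad t=\lfloor k/q\rfloor,\qquad H=\lceil24\ln(tD)\rceil=O(\Lambda).$$

If $C$ is large enough, then $k\ge C\log^2\beta$ implies $t\ge16H$.

Let $n_0$ be the number of variables of $\Psi$. Repeat each constraint $6t^2Dn_0$ times, and let $N_0$ be the resulting number of constraints. For each variable $v$, draw $t$ partitions of the set $O_v$ of constraints containing $v$, as in Lemma 12. With probability at least $1-n_0e^{-6n_0}>\frac23$, the conclusion of the lemma holds for all $v$.

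Define a new CSP $\Psi'$ with one binary variable for each block of each partition. A constraint $e$ of $\Psi$ lies in $t$ blocks for each of its variables. Its counterpart in $\Psi'$ requires that the $t$ blocks of each variable carry a common label, and that these labels satisfy $e$. Thus $\Psi'$ has arity at most $qt\le k$ and degree $D$. If $\Psi$ is satisfiable, then so is $\Psi'$.

Now suppose $\operatorname{val}(\Psi)\le1/(k\beta)$ and that the conclusion of Lemma 12 holds for all $v$. Fix a labeling of the blocks, and let $S$ be the set of constraints it satisfies. Each $e\in S\cap O_v$ assigns a label to $v$, and this splits $S\cap O_v$ into two classes. No block meets both classes, so one of them has fewer than $H|O_v|/(tD)$ elements. Give $v$ the label of the other class.

The resulting labeling of $\Psi$ satisfies all constraints of $S$ except at most

$$\sum_v\frac{H|O_v|}{tD}\le\frac{qH}{tD}N_0.$$

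Hence

$$\operatorname{val}(\Psi')\le\frac1{k\beta}+\frac{qH}{tD}=O\Big(\frac{\Lambda^3}{k\sqrt\beta}\Big).$$

Since $(D+1)^2\le\beta$, Lemma 8 turns $\Psi'$ into a $k$-sparse, $\beta$-bounded Robust Packing instance. For large enough $C$, an algorithm with the stated ratio would distinguish the two cases with probability at least $\frac23$. □
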